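\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\large\sc Reducing bias beyond bandwidth dependent kernels:\\ sharp $L_1$ rates in nonparametric density estimation}\\[.2in]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} For densities with an integrable derivative of order $s$, bandwidth dependent kernels give $L_1$ bias $o(h_n^s)$ with variation $O((nh_n)^{-1/2})$. Let $h_n=n^{-\gamma}$, $0<\gamma<1$. With the same assumptions on the density and the same order of variation, we reduce the bias to $o((h_n/\log\log n)^s)$ whenever $\gamma>1/(2s+1)$. No estimator improves this rate if $\gamma<1/(2s-1)$, whereas for $\gamma>1/(2s-1)$ the bias can be made $O(\exp(-n^c))$. For $\gamma\le 1/(2s+1)$, no estimator improves $o(h_n^s)$.\\[.1in]
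\noindent\textbf{AMS-MS Classification.} 62G07, 62G20, 41A10.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random variables with a common density $f$ on $\mathbb{R}$. For $h>0$ write $(S_hK)(x)=h^{-1}K(x/h)$. Given kernels $K_n$, that is, integrable functions with integral one, and nonrandom bandwidths $h_n\in(0,1]$ tending to zero, consider
\begin{equation}\label{kde}
\hat f_n(x)=\frac1n\sum_{i=1}^n(S_{h_n}K_n)(x-X_i).
\end{equation}
When $K_n$ does not depend on $n$, this is the estimator of \cite{Ros}.

The expected $L_1$ error of any estimator $g_n$ is at most the sum of its \emph{bias} and its \emph{variation},
\[
B(g_n,f)=\int|Eg_n-f|,\qquad V(g_n,f)=E\int|g_n-Eg_n|.
\]
Put $\alpha_j(K)=\int t^jK(t)dt$ and $\beta_j(K)=\int|t^jK(t)|dt$. A kernel has order $s$ if $\alpha_s$ is the first nonzero term among $\alpha_1,\alpha_2,\dots$. Let $\mathcal F_s$, $s\ge1$, be the set of densities with absolutely continuous $f^{(s-1)}$ and integrable $f^{(s)}$. A fixed kernel of order $s$ gives bias $O(h_n^s)$ on $\mathcal F_s$, and standard kernels give variation $O((nh_n)^{-1/2})$ when $f$ has a finite variance \citep[Chapter 7]{D87}. \citet[Theorem 1]{MM} considered kernels $K_n$ of order $s$ for which $\alpha_s(K_n)\to0$ and $\{t^sK_n(t)\}$ is uniformly integrable, in the sense that $\sup_n\beta_s(K_n)<\infty$ and $\sup_n\int_{|t|>A}|t^sK_n(t)|dt\to0$ as $A\to\infty$. They proved that, for every sequence $h_n\to0$,
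\begin{equation}\label{mm}
\int|f*S_{h_n}K_n-f|=o(h_n^s)\quad\text{for all }f\in\mathcal F_s.
\end{equation}
Rapidly decreasing superkernels (see \citealp{D92}) give \eqref{mm} for all $s$ at once. No choice of nonrandom kernels bounded in $L_2$ gives more (Remark 2 below); \cite{D88} has related bounds for the total error.

Less is known about arbitrary estimators. \cite{DoS} and \cite{LB} showed that removing the bias in problems of this kind makes the variance explode. In the white noise model, \cite{Low} and \cite{DSa} proved that the usual trade-off between bias and variance cannot be avoided. The variation, however, is an integrated mean absolute deviation. The closest result for that criterion is due to \cite{DSb}: for pointwise estimation in white noise, a worst-case bias of at most the minimax order forces a worst-case mean absolute deviation of at least that order. This does not determine how small the bias can be at other levels of variation.

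In this note, we show that \eqref{mm} can be improved without changing the order of the variation or the assumptions on $f$. Let
\begin{equation}\label{ell}
Q_n=\min\Big\{nh_n,\ \frac1{nh_n^{2s+1}}\Big\},\qquad \ell_n=\log\log(16+Q_n)\ge1.
\end{equation}
A nonlinear correction to \eqref{kde} brings the bias down to $o((h_n/\ell_n)^s)$ (Theorem \ref{upper}). For bandwidths somewhat larger than $n^{-1/(2s-1)}$, this rate, including the iterated logarithm, is optimal among all estimators (Theorem \ref{lower}). For somewhat smaller bandwidths, the bias can be made smaller than every power of $h_n$ (Theorem \ref{fast}).

\section{Main results}

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $L_1$ and supremum norms. Let $\mathcal W_s$ be the Banach space of $v\in L_1$ with absolutely continuous $v^{(s-1)}$ and $v^{(s)}\in L_1$. Its norm $\|v\|_1+\|v^{(s)}\|_1$ dominates, up to constants, $\|v^{(j)}\|_1$ and $\|v^{(j)}\|_\infty$ for $j<s$. An estimator $g_n$ is a jointly measurable real function of $x$ and the sample with $E\|g_n\|_1<\infty$ for the densities considered. Auxiliary randomization is harmless, because taking the conditional expectation given the sample leaves $B$ unchanged and does not increase $V$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $x$.

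The first two conditions of the next theorem are those under which \eqref{mm} holds. The third concerns only the kernels.

\begin{theorem}\label{upper}
Suppose the kernels $K_n$ have order $s$ and satisfy: 1. $\alpha_s(K_n)\to0$; 2. $\{t^sK_n(t)\}$ is uniformly integrable; 3. $\sup_n(\|K_n\|_\infty+\beta_2(K_n))<\infty$. There are corrections $\Delta_n$, not depending on $f$, such that $\tilde f_n=\hat f_n+\Delta_n$ satisfies
\[
B(\tilde f_n,f)=o\big((h_n/\ell_n)^s\big)\quad\text{for all }f\in\mathcal F_s.
\]
If $f$ also has a finite variance, then $V(\tilde f_n,f)=O((nh_n)^{-1/2})$.
\end{theorem}

The proof uses two lemmas. Fix a probability density $\kappa$ in the Schwartz class whose Fourier transform vanishes outside $[-1,1]$, and let $H$ be its distribution function. For $1\le\lambda\le L$ put
\[
\Phi(w)=H(\lambda+Lw),\qquad D=\lceil e^{3L}\rceil,\qquad \delta=Le^{2L}\exp(-e^L),\qquad M=\exp(e^{4L}).
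\]
Constants in the lemmas do not depend on $\lambda$ or $L$. The first lemma is a form of the logarithmic rate of polynomial approximation with weight $e^{-|w|}$ \citep{FGR}. Like \cite{BK}, we use a generating function of Meixner--Pollaczek type.

\begin{lemma}\label{poly}
There is a real polynomial $p$ of degree at most $D$, the absolute values of whose coefficients sum to at most $D$, such that $|p(w)-\Phi(w)|\le\delta e^{|w|}$ and $|p'(w)-\Phi'(w)|\le\delta e^{|w|}$ for all $w\in\mathbb R$.
\end{lemma}

\begin{proof}
Expand $\exp(iw\operatorname{artanh}z)=\sum_{k\ge0}P_k(w)z^k$ for $|z|<1$, where $P_k$ is a polynomial of degree at most $k$. Since $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, Cauchy's estimate gives $|P_k(w)|\le e^{|w|}$. For $\xi\in[-L,L]$ let $q_\xi(w)=\sum_{k<D}P_k(w)\tanh^k\xi$. From $|\tanh\xi|\le1-e^{-2L}$ we get
\[
|q_\xi(w)-e^{i\xi w}|\le e^{|w|}e^{2L}\exp(-De^{-2L})\le e^{|w|}\delta/L.
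\]
The Taylor coefficients of $\operatorname{artanh}$ are nonnegative, so the absolute values of the coefficients of $q_\xi$ sum to at most $e^{|\xi|}\le e^L$. By Fourier inversion, $\Phi'(w)=\int_{-L}^Le^{i\xi w}\nu(\xi)d\xi$ with $|\nu|\le1/(2\pi)$. Define $p$ by $p(0)=\Phi(0)$ and $p'(w)=\operatorname{Re}\int_{-L}^Lq_\xi(w)\nu(\xi)d\xi$ for real $w$. The bound on $p'-\Phi'$ follows, and integration gives the bound on $p-\Phi$. The coefficient sum is at most $1+Le^L\le D$.
\end{proof}

The second lemma estimates the mean of a random sign with a small relative bias. When that mean is zero, the absolute error is smaller than that of the sample mean by a factor of order $\sqrt L/\lambda^2$. The device of estimating a polynomial without bias, after a test on an independent subsample, is familiar from functional estimation (\citealp{LNS}; \citealp{CL}).

\begin{lemma}\label{signs}
There are functions $W_k:\{-1,1\}^k\to\mathbb R$, with $W_0=0$, such that for independent signs with any common mean $u$, and every $a>0$,
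\begin{align}
|E_uW_k-ku|&\le C_a\lambda^{-a}k|u|,\label{wb}\\
E_u|W_k|&\le C\lambda^2\sqrt{k/L}+CM\big(k|u|+\min\{k,1\}\big).\label{wv}
\end{align}
The constants do not depend on $k$ or $u$.
\end{lemma}

\begin{proof}
If $k<2D^2$, the sum of the signs will do, since $2D^2\le CM$. Otherwise let $N=\lfloor k/2\rfloor\ge D^2$ and $\theta=\sqrt N|u|$. Let $U_r$ be the average of all products of $r$ distinct signs among the first $N$. Replacing each $u^r$ by $U_r$ in $u\,p(Nu^2/16)$ gives an unbiased estimator $T$ of this polynomial. Two independent random $r$-subsets of $\{1,\dots,N\}$ share exactly $j$ elements with probability at most $\binom rj(r/N)^j$. Hence $E_uU_r^2\le(u^2+r/N)^r$, and by Minkowski's inequality
\begin{equation}\label{second}
E_uT^2\le N^{-1}D^2(\theta^2+2D+1)^{2D+1}.
\end{equation}

We next show that
\begin{equation}\label{first}
E_0|T|\le C\lambda^2(NL)^{-1/2}.
\end{equation}
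The statistic $T$ is an odd function of the sum $S$ of the first $N$ signs. With $t_j=E_0[T1_{\{S=j\}}]$ we have $t_{-j}=-t_j$, $E_0|T|=\sum|t_j|$, and the polynomial identity
\[
u\,p(Nu^2/16)=\sum_jt_j(1+u)^{(N+j)/2}(1-u)^{(N-j)/2},
\]
where $j$ has the parity of $N$. Substitute $u=i\tan\phi$ with $|\phi|<\pi/2$, and put $y=\frac14\sqrt N\tan\phi$ and $t=16y^2/N$. This gives
\[
\sum_jt_je^{ij\phi}=\frac{4i}{\sqrt N}G(y),\qquad G(y)=y\,p(-y^2)(1+t)^{-N/2}.
\]
Differentiation shows that $|G'(y)|\le\big[(1+16y^2)|p(-y^2)|+2y^2|p'(-y^2)|\big](1+t)^{-N/2}$. We claim that
\begin{equation}\label{G}
|G(y)|\le\frac{C\lambda^2|y|}{(1+Ly^2)^2},\qquad |G'(y)|\le\frac{C\lambda^2}{1+Ly^2}.
\end{equation}
For $v\ge0$ we have $H(\lambda-v)+\kappa(\lambda-v)\le C\lambda^2(1+v)^{-2}$. As $\delta\le CL^{-2}$, Lemma \ref{poly} yields
\[
|p(-y^2)|+L^{-1}|p'(-y^2)|\le C\lambda^2e^{2y^2}(1+Ly^2)^{-2}.
\]
If $t\le1$, then $(1+t)^{-N/2}\le e^{-4y^2}$ and \eqref{G} follows. If $t>1$, then $|y|\ge1$, and the bound on the coefficients of $p$ gives $|G|+|G'|\le CD^2y^{2D+2}(1+t)^{-N/2}$. Since $L\le D\le\sqrt N$,
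\[
(1+Ly^2)^2(|G|+|G'|)\le CN^2(Nt)^{D+3}(1+t)^{-N/2}\le CN^{D+5}2^{D+3-N/2}\le C,
\]
which proves \eqref{G} in this case too. Now $d\phi=4N^{-1/2}(1+t)^{-1}dy$ and $t\le Ly^2$, so Parseval's identity gives
\[
\sum t_j^2\le\frac C{N^{3/2}}\int G^2\,dy\le\frac{C\lambda^4}{(NL)^{3/2}},\qquad
\sum j^2t_j^2\le\frac C{N^{1/2}}\int(1+t)(G')^2\,dy\le\frac{C\lambda^4}{(NL)^{1/2}}.
\]
The inequality $(\sum_{j\ge1}|t_j|)^4\le\pi^2\sum t_j^2\sum j^2t_j^2$ of \cite{Car} now gives \eqref{first}.

Let $\bar Z$ and $\bar Z'$ be the averages of the first $N$ and the next $N$ signs. Put
\[
A=\{N(\bar Z')^2\le2L\},\qquad T^*=T1_A+\bar Z1_{A^c},\qquad W_k=kT^*.
\]
By Hoeffding's inequality, $P_0(A^c)\le2e^{-L}$ and $P_u(A)\le\exp(-(\theta-\sqrt{2L})_+^2/2)\le e^{L-\theta^2/4}$. Since $A$ is independent of $(T,\bar Z)$,
\[
|E_uT^*-u|=|u|P_u(A)\,|p(\theta^2/16)-1|\le|u|\big(1-H(\lambda)+\delta e^L\big).
\]
This proves \eqref{wb}, because $\lambda\le L$. By \eqref{second},
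\[
E_u(T^*)^2\le P_u(A)E_uT^2+u^2+N^{-1}\le N^{-1}e^{CD\log D}+u^2\le CM^2/N+u^2.
\]
For $\theta\ge1$ this implies $E_u|T^*|\le CM|u|$. For $\theta<1$, the $\chi^2$ divergence of the law of the $2N$ signs from their law at $u=0$ is $(1+u^2)^{2N}-1\le C\theta^2$. The Cauchy--Schwarz inequality then gives $E_u|T^*|\le E_0|T^*|+CM|u|$. Finally, $E_0|T^*|\le E_0|T|+2e^{-L}N^{-1/2}$, and \eqref{wv} follows from \eqref{first}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
As in multilevel debiasing (e.g., \citealp{RG}), we estimate the terms of a telescoping sum separately. Put
\[
L=\max\{1,\ell_n/5\},\qquad J=\lfloor\log_2L\rfloor,\qquad b_j=2^{-j}h_n,\qquad \lambda_j=2^{(J-j)/8}.
\]
Let $\psi_n=K_n-S_2K_n$ and $A=2\sup_n\|K_n\|_\infty$. For $1\le j\le J$ define
\[
d_j=f*S_{b_j}\psi_n=f*S_{b_j}K_n-f*S_{b_{j-1}}K_n,\qquad w_j=f*S_{b_j}|\psi_n|.
\]
Because \eqref{mm} holds for every bandwidth sequence,
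\begin{equation}\label{eps}
\varepsilon_n:=\sup_{0<b\le h_n}b^{-s}\|f*S_bK_n-f\|_1\to0,\qquad\text{and}\qquad\|d_j\|_1\le C\varepsilon_nb_j^s.
\end{equation}

Take independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$, independent of the sample. For given $x$ and $j$, let $Z_i$ be the sign of $\psi_n((x-X_i)/b_j)$ if $A\xi_i<|\psi_n((x-X_i)/b_j)|$, and let $Z_i=0$ otherwise. Then $EZ_i=b_jd_j(x)/A$ and $P(Z_i\ne0)=b_jw_j(x)/A$. Given their number $k$, the nonzero $Z_i$ are independent signs with mean $u=d_j(x)/w_j(x)$, where $0/0=0$. Apply to them the function $W_k$ with $\lambda=\lambda_j$, and set
\[
\Delta_{n,j}(x)=\frac A{nb_j}W_k,\qquad\Delta_n=\sum_{j=1}^J\Delta_{n,j}.
\]
Since $W_0=0$ and $w_j\in L_1$, we have $E\|\Delta_n\|_1<\infty$. Averaging \eqref{wb} over $k$, with $a=8(s+1)$, gives $|E\Delta_{n,j}-d_j|\le C2^{-(s+1)(J-j)}|d_j|$. Therefore, by \eqref{eps},
\[
B(\tilde f_n,f)\le\|f*S_{b_J}K_n-f\|_1+\sum_{j=1}^J\|E\Delta_{n,j}-d_j\|_1\le C\varepsilon_nb_J^s\Big(1+\sum_{j=1}^J2^{j-J}\Big).
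\]
As $b_J\le10h_n/\ell_n$, the assertion on the bias follows.

Now let $f$ have a finite variance. By H\"older's inequality, for $w\ge0$ and $1/3<q<1$,
\begin{equation}\label{holder}
\int w^q\le C_q\Big(\int(1+x^2)w(x)dx\Big)^q.
\end{equation}
By condition 3, the right side is bounded, uniformly in $n$ and $j$, for $w=w_j$ and for $w=f*S_{h_n}(K_n^2)$. In particular,
\[
V(\hat f_n,f)\le(nh_n)^{-1/2}\int\big(f*S_{h_n}(K_n^2)\big)^{1/2}\le C(nh_n)^{-1/2}.
\]
If $J=0$ there is nothing more to prove. If $J\ge1$, then $Q_n\ge1$ and $M=\exp\{(\log(16+Q_n))^{4/5}\}$, so that $LM\le CQ_n^{1/10}$. Averaging \eqref{wv} over $k$ and using $E\min\{k,1\}\le(Ek)^{2/5}$, we obtain
\[
E|\Delta_{n,j}|\le C\lambda_j^2(nb_jL)^{-1/2}w_j^{1/2}+CM|d_j|+CM(nb_j)^{-3/5}w_j^{2/5}.
\]
Integrate and sum over $j$. By \eqref{eps}, \eqref{holder} and $2^J\le L$,
\[
E\|\Delta_n\|_1\le C(nh_n)^{-1/2}\sum_{j=1}^J2^{(j-J)/4}+CMh_n^s+CLM(nh_n)^{-3/5}.
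\]
The definition of $Q_n$ gives $h_n^s\le Q_n^{-1/2}(nh_n)^{-1/2}$ and $(nh_n)^{-3/5}\le Q_n^{-1/10}(nh_n)^{-1/2}$. Thus all three terms are $O((nh_n)^{-1/2})$, and so is $V(\tilde f_n,f)\le V(\hat f_n,f)+2E\|\Delta_n\|_1$.
\end{proof}

\noindent\textbf{Remark 1.} The kernels $K_n=K_{(0)}+h_nK_{(s)}$ of \citet[Remark 1]{MM} satisfy conditions 1--3 when $K_{(0)}$ and $K_{(s)}$ are bounded and compactly supported. Here, for $0\le j\le s$, the moment $\alpha_j(K_{(i)})$ is one if $j=i$ and zero otherwise. Polynomials restricted to $[-1,1]$ can be used. A finite variance is also assumed in that paper's bound on the variation.

\medskip
\noindent\textbf{Remark 2.} If $\ell_n\to\infty$, no estimator \eqref{kde} with $\sup_n\int K_n^2<\infty$ attains the rate of Theorem \ref{upper}, whatever the order of its kernels. Indeed, Plancherel's theorem provides a bounded sequence $\xi_n$ with $|\int e^{-i\xi_nt}K_n(t)dt|\le1/2$. Let $\chi$ be a smooth density supported in $[0,1]$ and $v_n(x)=\chi(x)e^{i\xi_nx/h_n}$. The $\mathcal W_s$ norm of $v_n$ is $O(h_n^{-s})$, while the Fourier transform at $\xi_n/h_n$ shows that $\|v_n*S_{h_n}K_n-v_n\|_1\ge1/2$. Given positive $\epsilon_n\to0$, the uniform boundedness principle then yields $v\in\mathcal W_s$, supported in $[0,1]$, for which $\|v*S_{h_n}K_n-v\|_1$ is not $O(\epsilon_nh_n^s)$. Since $v$ is a linear combination of members of $\mathcal F_s$, the same is true of some $f\in\mathcal F_s$.

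\medskip
We now turn to arbitrary estimators and show that $\ell_n$ in Theorem \ref{upper} cannot be replaced by a sequence of larger order.

\begin{theorem}\label{lower}
Suppose that, for large $n$: 1. $nh_n^{2s-1}\ge(\log n)^3$; 2. $nh_n\ge n^c$ for some $c>0$ (this follows from 1 if $s\ge2$). Let $g_n$ be any estimators with $V(g_n,f)=O((nh_n)^{-1/2})$ for each compactly supported $f\in\mathcal F_s$. Then, for every positive sequence $\epsilon_n\to0$, there is a compactly supported $f\in\mathcal F_s$ with
\[
\limsup_{n\to\infty}\frac{B(g_n,f)}{\epsilon_n(h_n/\ell_n)^s}=\infty.
\]
\end{theorem}

The proof starts from the usual disjoint perturbations of minimax theory \citep[Chapter 2]{Tsy} and continues the mean of the estimator to complex parameter values. For an earlier use of maximum principles in statistical bounds, see \cite{PSW}.

\begin{proof}
Suppose that the conclusion fails for some $\epsilon_n\to0$.

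\emph{Step 1: reduction to finitely many parameters.} Let $\mathcal G$ be the closed subspace of functions in $\mathcal W_s$ that vanish outside $[0,1]$. Fix a smooth compactly supported density $f_0$ equal to $1/2$ on $[0,1]$. For $v\in\mathcal G$, the density $f_0e^v/\int f_0e^v$ belongs to $\mathcal F_s$. For each $n$, the bias and variation at this density are continuous in $v$, because convergence in $\mathcal G$ makes the likelihood ratios tend to one uniformly. Thus the sets of $v$ for which
\begin{equation}\label{baire}
B\le k\epsilon_n(h_n/\ell_n)^s\quad\text{and}\quad V\le k(nh_n)^{-1/2}\quad\text{for all }n\ge k
\end{equation}
are closed, and their union over $k\in\mathbb N$ is $\mathcal G$. By Baire's theorem, one of them contains a ball. Let $f_*$ be the density corresponding to its center. It is bounded above and away from zero on $[0,1]$.

Choose $\delta_n\to0$ with $\delta_n\ge1/\log\log n$ and $\epsilon_n=o(\delta_n^s)$. For a small constant $c_0>0$ put
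\[
m=\Big\lceil\frac{\ell_n}{\delta_nh_n}\Big\rceil,\qquad\tau=\sqrt{m/n},\qquad\rho=\frac{c_0}{\tau m^s}.
\]
Since $\ell_n\le C\log\log n$, conditions 1 and 2 give
\begin{equation}\label{sizes}
\tau(\rho+\log n)\to0,\qquad m\rho=c_0(n/m^{2s-1})^{1/2}\ge\log n\quad\text{for large }n.
\end{equation}
Take a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. Let $\varphi_j(x)=\varphi(mx-j+1)$ for $1\le j\le m$, and define
\[
v_\theta=\tau\sum_j\theta_j\varphi_j,\qquad Z_\theta=\int f_*e^{v_\theta},\qquad f_\theta=f_*e^{v_\theta}/Z_\theta,
\]
\[
\Theta=\Big\{\theta\in[0,\rho+\log n]^m:\ \sum_j\theta_j\le3m\rho\Big\}.
\]
For $\theta\in\Theta$, the $\mathcal W_s$ norm of $v_\theta$ is at most $C\tau m^{s-1}\sum\theta_j\le3Cc_0$. We fix $c_0$ so small that \eqref{baire} holds for all these $f_\theta$. By \eqref{sizes}, $\|v_\theta\|_\infty\to0$ and $Z_\theta\to1$ uniformly on $\Theta$.

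Let $T_j=(m/\tau)\int g_n\varphi_j/f_*$. With $f_\theta$ in place of $g_n$, this expression equals $(\tau Z_\theta)^{-1}\int\varphi e^{\tau\theta_j\varphi}=\theta_j(1+o(1))$, uniformly in $j$ and $\theta$. The $\varphi_j$ have disjoint supports, so \eqref{baire} implies, uniformly on $\Theta$,
\begin{align}
\frac1m\sum_j|E_\theta T_j-\theta_j|&\le\frac C\tau B(g_n,f_\theta)+o(\rho)=o(\rho),\label{lb}\\
\frac1m\sum_jE_\theta|T_j-E_\theta T_j|&\le\frac C\tau V(g_n,f_\theta)\le C\sqrt{\delta_n/\ell_n}.\label{lv}
\end{align}
Either $\rho$ is bounded away from zero along a subsequence, or $\rho\to0$. We exclude both possibilities.

\emph{Step 2: $\rho$ bounded away from zero.} Let $k=\lceil\rho\rceil$ and consider the grid $\{0,\rho/k,\dots,\rho\}^m\subset\Theta$. If $\theta$ and $\theta'$ are neighbors in direction $j$, then $\chi^2(f_{\theta'},f_\theta)\le C\tau^2/m=C/n$. The joint densities $p,p'$ of the two samples therefore have bounded $\chi^2$ divergence, and $\int\min\{p,p'\}\ge c$. Integrating the triangle inequality against $\min\{p,p'\}$ gives
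\[
c\,|E_\theta T_j-E_{\theta'}T_j|\le E_\theta|T_j-E_\theta T_j|+E_{\theta'}|T_j-E_{\theta'}T_j|;
\]
compare \citet[Lemma 3.1]{DSb}. Consequently, any two points $\theta,\theta'$ of a grid line $\Gamma$ in direction $j$ satisfy
\[
|\theta_j-\theta'_j|\le|E_\theta T_j-\theta_j|+|E_{\theta'}T_j-\theta'_j|+C\sum_{\vartheta\in\Gamma}E_\vartheta|T_j-E_\vartheta T_j|.
\]
Average over $j$, $\Gamma$, and independent uniform $\theta,\theta'\in\Gamma$. By \eqref{lb} and \eqref{lv},
\[
\rho/3\le o(\rho)+C(k+1)\sqrt{\delta_n/\ell_n}=o(\rho),
\]
which is impossible.

\emph{Step 3: a prior for the case $\rho\to0$.} Put $R=\log(1/\rho)$ and $a=(\log R)^{-1/2}$. For large $n$, \eqref{sizes} gives $1/\rho\le m\le n$, and hence $R\le\log n\le m\rho$. Conditions 1 and 2 give $1/(nh_n^{2s+1})\le n^2$, and so $\log(1/(nh_n^{2s+1}))\le Ce^{\ell_n}$ whichever term attains the minimum in \eqref{ell}. Since $\rho^{-2}\le C(\ell_n/\delta_n)^{2s+1}/(nh_n^{2s+1})$, it follows that $R\le Ce^{\ell_n}/\delta_n$. Thus
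\begin{equation}\label{small}
\sqrt{\delta_n/\ell_n}=o(a),\qquad\rho=o(a).
\end{equation}

The function $w(z)=\sin^2(\pi z/(2R))$ maps the half-strip $\Omega=\{x+iy:0<x<R,\ y>0\}$ conformally onto the upper half-plane. It sends the left, bottom and right sides of $\Omega$ to $(-\infty,0]$, $[0,1]$ and $[1,\infty)$. Let $Y$ be a standard Cauchy variable, and put
\[
b=(a/R)^2,\qquad z_0=w^{-1}(ib),\qquad\zeta=\zeta_1+i\zeta_2=w^{-1}(bY).
\]
The law of $\zeta$ is the harmonic measure of $\Omega$ at $z_0$, and $|z_0|/a\to2/\pi$. The left, bottom and right sides have probabilities $1/2$, $1/2-\omega$ and $\omega$, where $\omega\sim b/\pi$. Inverting $w$ on each side shows that $\zeta_1\le a\sqrt{|Y|}$ and $\zeta_2\le R\operatorname{arsinh}\sqrt{b|Y|}\le a\sqrt{|Y|}$. Since $E\sqrt{|Y|}=\sqrt2$,
\begin{equation}\label{moments}
E\zeta_1\le2a,\qquad E\zeta_2\le2a,\qquad E\zeta_2^2\le CR^2b\log(1/b)\le C.
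\end{equation}
The third bound follows by splitting at $|Y|=1/b$, and it explains the choice of $a$.

Let $\theta_1,\dots,\theta_m$ be independent with a common law $\Pi$, under which $\theta_j$ is a copy of $\zeta_1$ with probability $\rho/(2a)$ and is zero otherwise. We write $\mathbb E$ for expectation over $\theta$. Since $\mathbb E\theta_j\le\rho$, the event $A_j=\{\sum_{l\ne j}\theta_l\le2m\rho\}$ has probability at least $1/2$. It is independent of $\theta_j$. Let $\theta(j,z)$ denote $\theta$ with its $j$th coordinate replaced by $z$. On $A_j$ we have $\theta(j,x)\in\Theta$ for every $x\in[0,R]$.

For $z=x+iy\in\overline\Omega$, we have on $A_j$
\[
\operatorname{Re}\frac{Z_{\theta(j,z)}}{Z_{\theta(j,x)}}=\int\cos(y\tau\varphi_j)f_{\theta(j,x)}\ge1-\frac Cm\min\{1,\tau^2y^2\}\ge e^{-2Cy^2/n}
\]
for large $n$. Hence the complex function $f_{\theta(j,z)}$ is well defined, has integral one, and has modulus at most $e^{Cy^2/n}f_{\theta(j,x)}$. Let $E_{\theta(j,z)}$ denote integration against its $n$-fold product, and set
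\[
F(z)=\frac1m\sum_j\mathbb E\big[E_{\theta(j,z)}T_j\,\big|\,A_j\big],\qquad
d(x)=\frac1m\sum_j\mathbb E\big[E_{\theta(j,x)}|T_j-x|\,\big|\,A_j\big].
\]
For each $n$, the function $d$ is bounded on $[0,R]$, and $F$ is analytic in $\Omega$ and continuous on $\overline\Omega$. Moreover,
\begin{equation}\label{growth}
|F(x+iy)-x|\le d(x)e^{Cy^2}.
\end{equation}
Averaging \eqref{lb} and \eqref{lv} over the prior restricted to $\Theta$, and using \eqref{small}, we get $\int|F(x)-x|\,\Pi(dx)=o(\rho)$ and $\int d(x)\,\Pi(dx)=o(a)$. Now $\Pi$ dominates $\rho/(2a)$ times the law of $\zeta_1$, while $\Pi\{0\}\ge1/2$ and $\Pi\{R\}=e^{-R}\omega/(2a)$. For large $n$ it follows that
\begin{equation}\label{three}
E|F(\zeta_1)-\zeta_1|=o(a),\qquad d(0)=o(a),\qquad(R+d(R))/a\le e^{2R}.
\end{equation}

\emph{Step 4: the contradiction.} Let $G_0(z)=F(z)/a$ and $G_1(z)=(F(z)-z)/a$. For $l=0,1$ and fixed $n$, the function $\log|G_l|$ is subharmonic in the variable $w$, and by \eqref{growth} it is at most a multiple of $\log^2(2+|w|)$. By the Phragm\'en--Lindel\"of principle, it is majorized by its Poisson integral. That is,
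\[
\log|G_l(z_0)|\le E\log|G_l(\zeta)|.
\]
We bound the contribution of each side to this expectation, using \eqref{moments}--\eqref{three}.

On the left side, $\log|G_0(\zeta)|\le\log(d(0)/a)+C\zeta_2^2$, so the contribution for $G_0$ tends to $-\infty$. Also $\log|G_1(\zeta)|\le C\zeta_2^2+\zeta_2/a$, so the contribution for $G_1$ is at most $C$.

On the bottom, the contribution for $G_0$ is at most $E|F(\zeta_1)|/a\le C$. The contribution for $G_1$ tends to $-\infty$ by Jensen's inequality, because $E|G_1(\zeta_1)|\to0$ and the probability of the bottom tends to $1/2$.

On the right side, both logarithms are at most $2R+C\zeta_2^2+\zeta_2/a$. Both contributions are at most $2R\omega+C$, which is bounded.

Therefore $G_0(z_0)\to0$ and $G_1(z_0)\to0$. This contradicts $|G_0(z_0)-G_1(z_0)|=|z_0|/a\to2/\pi$.
\end{proof}

The threshold in condition 1 of Theorem \ref{lower} is correct up to logarithms. This follows from the next theorem, which for $s\ge2$ applies to every $f\in\mathcal F_s$ with $r=s-1$.

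\begin{theorem}\label{fast}
Let $r\ge1$ and $m_n\ge1$ be integers. There are estimators $\check f_n$ such that $B(\check f_n,f)=O(e^{-m_n})$ for every $f\in\mathcal F_r$ with bounded $f^{(r)}$. If $f$ also has a finite variance, then
\[
V(\check f_n,f)=O\big(m_n^2\,n^{-r/(2r+1)}\log n\big).
\]
\end{theorem}

\begin{proof}
Write $m=m_n$, and take three disjoint subsamples of size $N=\lfloor n/3\rfloor\ge4$. Let $K$ be a bounded kernel supported in $[-1,1]$ with $\alpha_j(K)=0$ for $1\le j<r$, and put $c_1=1/(2\|K\|_\infty)\le1$. Let $U$ be the uniform density on $[-1,1]$ and $\eta=e^{-m}/N$. We fix $x$ and estimate $t=(f*S_\eta U)(x)$. Since $f'$ is bounded and integrable,
\begin{equation}\label{tiny}
|t-f(x)|\le C/N,\qquad\|f*S_\eta U-f\|_1\le Ce^{-m}.
\end{equation}

\emph{Step 1: a pilot estimate.} For $k=1,2,4,\dots$ put
\[
b_k=(k/N)^{1/(r+1)},\qquad\delta_k=b_k^r=\frac k{Nb_k},\qquad\lambda_k=k\delta_k,\qquad y_k=\frac{2(f*S_{b_k}U)(x)}{\lambda_k}.
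\]
The number $N_k$ of points of the first subsample within $b_k$ of $x$ is binomial with mean $k^2y_k$. Let $\hat k$ be the smallest $k$ with $N_k\le k^2$. Only values $k\le2\sqrt N$ occur, and for these $b_k\le1$. We have $P(\hat k=k)\le eEe^{-N_k/k^2}\le e^{1-y_k/2}$. For $k\ge2$, the event $\hat k=k$ also implies $N_k\ge N_{k/2}>k^2/4$, so its probability is at most $4y_k$. Hence
\begin{equation}\label{select}
P(\hat k=k)(1+y_k)e^{y_k/4}\le C\min\{1,y_k\},\qquad k\ge2.
\end{equation}

Condition on $\hat k=k$. Let $a_0$ be the kernel estimate at $x$ from the second subsample, with kernel $K$ and bandwidth $b_k$. Taylor's formula and \eqref{tiny} give $|Ea_0-t|\le C\delta_k$. As $|Ea_0|\le C\lambda_ky_k$, we obtain
\begin{equation}\label{t}
t\le C\lambda_k(1+y_k).
\end{equation}
The variable $c_1a_0/\delta_k$ is a sum of independent terms bounded by $1/2$ in absolute value, whose second moments add up to at most $y_k/4$. Put $a=\max\{a_0,0\}$ and $\xi=|a-t|/\delta_k\le|a_0-t|/\delta_k$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ yields
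\begin{equation}\label{mgf}
Ee^{c_1\xi}\le Ce^{y_k/4}.
\end{equation}

\emph{Step 2: the correction.} Let $Y_1,\dots,Y_N$ be the values $(S_\eta U)(x-X_i)$ from the third subsample. They are independent and nonnegative, with mean $t$. Put $q=\lfloor c_1k/(3m^2)\rfloor$. If $q=0$, which includes the case $k=1$, set $\check f_n(x)=Y_1$.

If $q\ge1$, let $\gamma_0,\dots,\gamma_m$ be the values at $1$ of the Lagrange basis polynomials for the nodes $qj^2$, $0\le j\le m$. They sum to one, and for $j\ge1$
\[
|\gamma_j|\le\frac1{qj^2}\prod_{1\le l\le m,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac1{qj^2}\,\frac{2(m!)^2}{(m-j)!(m+j)!}\le\frac2{qj^2}.
\]
Thus $\sum_{j\ge1}|\gamma_j|\le4/q\le Cm^2/k$. Since $qm^2\le N$, we may define
\[
\check f_n(x)=a+(a+\lambda_k)\sum_{j=1}^m\gamma_j\Bigg(\prod_{i=1}^{qj^2}\frac{Y_i+\lambda_k}{a+\lambda_k}-1\Bigg).
\]
Let $E_3$ denote expectation over the third subsample, and put $z=(t+\lambda_k)/(a+\lambda_k)$. The $j$th product is nonnegative with $E_3$-mean $z^{qj^2}$, so
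\[
E_3\check f_n(x)-t=(a+\lambda_k)\Big(\sum_{j=0}^m\gamma_jz^{qj^2}-z\Big).
\]
We have $|\log z|\le\xi/k$, and hence $w:=qm^2|\log z|\le c_1\xi/3$. The Lagrange remainder for the function $v\mapsto z^v$ at $v=1$ gives
\[
\Big|\sum_{j=0}^m\gamma_jz^{qj^2}-z\Big|\le|\log z|^{m+1}e^w\frac{q^m(m!)^2}{(m+1)!}\le\frac\xi k\Big(\frac wm\Big)^me^w\le\frac\xi k\,e^{2w-m}.
\]
By \eqref{t}, $a+\lambda_k\le C\lambda_k(1+y_k)(1+\xi)$. Also $E_3|\check f_n(x)-t|\le\delta_k\xi+8(a+\lambda_k)e^w/q$. Therefore
\begin{equation}\label{cond}
|E_3\check f_n(x)-t|\le Ce^{-m}\delta_k(1+y_k)e^{c_1\xi},\qquad
E_3|\check f_n(x)-t|\le Cm^2\delta_k(1+y_k)e^{c_1\xi}.
\end{equation}
These bounds hold for $q=0$ as well. In that case the left sides are zero and at most $2t$, and we use \eqref{t} with $\lambda_k\le Cm^2\delta_k$.

\emph{Step 3: integration.} The event $\hat k=1$ contributes nothing to $E\check f_n(x)-t$. Its contribution to $E|\check f_n(x)-t|$ is at most $2tP(\hat k=1)\le C\min\{t,\lambda_1\}$. Put $p_1=f*S_\eta U$ and $p_k=f*S_{b_k}U$ for $k\ge2$. Combining \eqref{select}, \eqref{mgf} and \eqref{cond}, we get
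\[
\|E\check f_n-p_1\|_1\le Ce^{-m}\Sigma,\qquad E\|\check f_n-p_1\|_1\le Cm^2\Sigma,\qquad
\Sigma=\sum_k\delta_k\int\min\{1,p_k/\lambda_k\}.
\]
Each $p_k$ is a density and $k$ runs over powers of two, so $\Sigma\le\sum_k1/k\le2$. With \eqref{tiny}, this proves the assertion on the bias.

If $f$ has a finite variance, the $p_k$ have uniformly bounded second moments. Splitting the integral at $|x|=\lambda_k^{-1/3}$ then shows that
\[
\int\min\{1,p_k/\lambda_k\}\le C\min\{\lambda_k^{-1/3},\lambda_k^{-1}\}\le C\lambda_k^{-r/(2r+1)}.
\]
Since $\delta_k=(\lambda_k/N)^{r/(2r+1)}$ and there are $O(\log n)$ values of $k$, we have $\Sigma\le Cn^{-r/(2r+1)}\log n$. It remains to note that $V(\check f_n,f)\le2E\|\check f_n-p_1\|_1$.
\end{proof}

\noindent\textbf{Remark 3.} Let $s\ge2$, $r=s-1$ and $m_n=\lceil(\log n)^2\rceil$. The bias of $\check f_n$ then decreases faster than every power of $n$ throughout $\mathcal F_s$. For densities with a finite variance, its variation is $O((nh_n)^{-1/2})$ as soon as $nh_n^{2s-1}\le(\log n)^{-10(2s-1)}$. The transition from the rate of Theorem \ref{lower} therefore occurs within a power of $\log n$ of the bandwidth $n^{-1/(2s-1)}$.

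\medskip
\noindent\textbf{Remark 4.} Both corrections act through large values taken with small probability, and the estimators may be negative. The results describe the asymptotic limits of bias reduction at a given order of variation. They do not improve the order of the total $L_1$ error, and they are not meant as finite sample procedures.

\medskip
The following corollary collects the results for polynomial bandwidths. We call $o(r_n)$ the \emph{optimal rate} for a class of estimators if some member has bias $o(r_n)$ for all $f\in\mathcal F_s$, while for no positive $\epsilon_n\to0$ does any member have bias $O(\epsilon_nr_n)$ for all $f\in\mathcal F_s$.

\begin{corollary}
Let $h_n=n^{-\gamma}$ with $0<\gamma<1$. Consider all estimators whose variation is $O((nh_n)^{-1/2})$ for every $f\in\mathcal F_s$ with a finite variance.

\noindent a) If $\gamma\le1/(2s+1)$, the optimal rate is $o(h_n^s)$.

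\noindent b) If $1/(2s+1)<\gamma<1/(2s-1)$, the optimal rate is $o\big((h_n/\log\log n)^s\big)$.

\noindent c) If $\gamma>1/(2s-1)$ and $0<c<\frac14\big(\gamma-\frac1{2s-1}\big)$, one of these estimators has bias $O(\exp(-n^c))$ for all $f\in\mathcal F_s$.
\end{corollary}

\begin{proof}
In a), $\ell_n$ is bounded, and in b), $\ell_n\sim\log\log n$. Both parts follow from Theorems \ref{upper} and \ref{lower} and Remark 1. In c), necessarily $s\ge2$, and we apply Theorem \ref{fast} with $r=s-1$ and $m_n=\lceil n^c\rceil$.
\end{proof}

\noindent For $s\ge2$ and $\gamma=1/(2s-1)$, Theorem \ref{upper} still gives the rate in b). We do not claim optimality at this value of $\gamma$, nor for the exponent $c$ in c).

\end{document}
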